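\documentclass[english,10pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ur}{\underline{r}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}

\title{Stable networks that require service curves with negative values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Calculus derives delay bounds from service curves, which are conventionally non-negative. Hamscher et al.\ proposed to allow negative values, in exchange for a lower bound on the arrivals. Bouillard treated their use-cases with non-negative curves, by means of sub-additive functions, and left open whether negative values are ever needed.

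We show that they are needed in Bouillard's own model, namely tandems of constant delays, constant-rate servers and windows, under blind multiplexing. We construct networks with $N$ windows and constant-rate servers in total that are stable, for all bursts, up to a constant load. At load $O(1/N)$, one of their flows has a service curve of positive rate with negative values, and no non-negative one except zero. In a first construction the windows are nested, and the delay bound of Hamscher et al.\ is tight, up to a factor arbitrarily close to 1, as the minimal arrival rate goes to 0. In a second one, only two windows control the flow.

Neither the order $1/N$ nor the number two can be lowered. In a stable tandem of such elements, all delays are bounded when all loads are below $1/N$. And up to the output of the first throttle that a flow crosses, the positive part of any of its service curves is also guaranteed.
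\end{abstract}

\section{Introduction}

A deterministic analysis of a network has to bound both the amount of stored data and the time that data wait. Network Calculus~\cite{Cruz91,BBL18} deduces the two bounds from a service curve. When flows share the network, the main task is to find such a curve for one flow.

\paragraph{Per-flow service curves.}
Suppose that a system offers the (min,plus) service curve $\beta$ to two flows, and that flow 2 has arrival curve $\alpha_2$. Then flow 1 is guaranteed $\beta-\alpha_2$, which usually takes negative values. The conventional analysis looks for hypotheses, such as strict service, under which the positive part $(\beta-\alpha_2)_+$ is guaranteed too. Hamscher, Constantin and Schmitt~\cite{HCS24} keep the negative values instead. They obtain finite delays by assuming that flow 1 never stops sending, that is, that it has a \emph{minimal arrival curve}.

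\paragraph{Window flow control.}
Windows are a leading application of this approach~\cite{HCS24,HWS25}, because the curves that describe them~\cite{ACOR99} are in general not strict. Bouillard~\cite{Bou26} observed that these curves are sub-additive, and proved that sub-additivity is enough to take the positive part. This gives a conventional analysis of the use-cases of~\cite{HCS24}, and of several systems with more than one window.

\paragraph{The question of negative values.}
How far does this go? The paper~\cite{Bou26} ends on the absence of any demonstrated need for negative values. Indeed, the usual examples of starvation \emph{postulate} a (min,plus) server with a latency, and do not build it from other elements. One can also starve a flow by overloading a window, but then backlogs are unbounded. We ask whether a flow can lack a non-negative service curve in a network that is made of conventional elements and is far from instability.

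\paragraph{Contributions:}
We answer this question under blind multiplexing. All windows satisfy hypothesis (H) of~\cite{Bou26}: they count the same flows at their entrance and at their exit.
\begin{itemize}
\item We first extend the reach of the conventional analysis (Section~\ref{sec:pos}). With the three types of servers of~\cite{Bou26}, the positive part of \emph{any} per-flow service curve is guaranteed up to the output of the first throttle (Theorem~\ref{th:first}). In a stable tandem of constant-rate servers, transmission delays and windows, the delay of a flow is bounded if the loads of the elements that can block it sum to less than 1 (Theorem~\ref{th:light}).
\item We build a (min,plus) rate-latency server out of two constant delays and $N$ nested windows (Section~\ref{sec:nested}). It is stable whenever all loads are at most $1/4$, and it can starve a flow at load $6/(N+2)$. The delay bound of~\cite{HCS24} is asymptotically tight for it, for large windows and small minimal arrival rates (Theorem~\ref{th:nested}).
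\item We obtain starvation in a stable tandem where only two windows control the flow, and where the loads of the elements that can block it sum to $1+\varepsilon$ (Section~\ref{sec:two}, Theorem~\ref{th:two}). So both results of Section~\ref{sec:pos} are sharp, simultaneously.
\end{itemize}

\section{Network Calculus framework}

We write $\gamma_{r,b}(t)=b+rt$ for $t>0$ and $\gamma_{r,b}(0)=0$, $\lambda_R(t)=Rt$, $\beta_{R,T}(t)=R(t-T)_+$, and $f*g(t)=\inf_{0\le s\le t}f(s)+g(t-s)$.

\subsection{The network model}

The model is that of~\cite{Bou26}. Servers are in tandem and each flow crosses an interval of them. Cumulative processes are non-decreasing, left-continuous and null on $(-\infty,0]$. At each element, the arrival and departure processes of flow $i$ satisfy $D_i\le A_i$, and $A$, $D$ denote their sums over the flows. The element is \emph{empty} when $A=D$. By left-continuity, for each $t$ there is a last time in $[0,t]$ when it is empty.

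\paragraph{Servers.} There are three types.
\begin{itemize}
\item[a)] A \emph{transmission delay} satisfies $A_i(t-M)\le D_i(t)\le A_i(t-m)$ for every flow. It is a \emph{constant delay} if $m=M$.
\item[b)] A server with a \emph{strict} service curve $\beta$ satisfies $D(t)-D(s)\ge\beta(t-s)$ if it is non-empty on $(s,t]$. When $\beta=\lambda_R$, we call it a \emph{link} of rate $R$.
\item[c)] A \emph{sub-additive} server satisfies $D\ge A*\beta$, where $\beta$ is sub-additive, non-decreasing, left-continuous and null at 0.
\end{itemize}

\paragraph{Windows.}
A window $Z$ has a size $w_Z>0$, an interval of servers, and a set $I_Z$ of controlled flows, each of which crosses the whole interval. Just before the first server of the interval, these flows, and only these, cross a queue called the \emph{throttle} of $Z$. If $A_i$ and $E_i\le A_i$ are the input and output of the throttle, and $X_i$ is the output of the last server of the interval, then
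\[
\sum_{i\in I_Z}E_i=\min\Big(\sum_{i\in I_Z}A_i,\ \sum_{i\in I_Z}X_i+w_Z\Big).
\]
The \emph{content} of $Z$ is $\sum_{i\in I_Z}(E_i-X_i)$. It is at most $w_Z$, and the window is \emph{full} when equality holds. So a non-empty throttle has a full window. Throttles placed before the same server are crossed in a given order. A server or throttle is \emph{inside} $Z$ if it comes after the throttle of $Z$ and no later than its last server.

\paragraph{Trajectories.}
A trajectory is a family of processes that satisfies these constraints. Nothing else is assumed about scheduling, in servers or in throttles, except that each flow is served in FIFO order. Trajectories are defined on $\R_+$ unless stated otherwise. In our two constructions every window contains a positive constant delay, so a trajectory on a bounded interval can always be continued step by step.

\subsection{Service curves, load and stability}

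A process $P$ is \emph{$\alpha$-constrained} if $P(t)-P(s)\le\alpha(t-s)$ for $s\le t$. It has \emph{minimal rate} $\ur$ if $P(t)-P(s)\ge\ur(t-s)$ for $0\le s\le t$. Flow $i$ has an arrival curve $\gamma_{r_i,b_i}$ at its source.

Let $A_1$ and $D_1$ be the arrival and departure processes of flow 1 for the whole network. A real function $\beta$, bounded below on bounded intervals, is a \emph{service curve for flow 1} if $D_1(t)\ge A_1*\beta(t)$ for every $t$ and every trajectory on $[0,t]$ in which the other flows obey their arrival curves.

In a network of links and transmission delays, links and windows are called \emph{resources}. The \emph{load} of a link of rate $R$ is $\sum r_i/R$, summed over its flows. The load of a window $Z$ is $T_Z\sum_{i\in I_Z}r_i/w_Z$, where $T_Z$ is the sum of the maximal delays $M$ of the transmission delays inside $Z$. The network is \emph{stable} for the rates $(r_i)$ if, for all bursts $(b_i)$, the backlog is bounded uniformly over time and trajectories. The notation $O(1)$ hides constants that depend only on the network and the arrival curves.

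\begin{defi}
Flow 1 \emph{can be retained up to} $c>0$ if, for every $A_1$, there is a trajectory in which the other flows obey their arrival curves and $D_1(t)=0$ for all $t$ such that $A_1(t)\le c$.
\end{defi}

\begin{lemma}\label{lem:ret}
Assume that flow 1 can be retained up to $c$.
\begin{enumerate}
\item A service curve for flow 1 that takes a positive value has infimum at most $-c$.
\item Even if $A_1$ is restricted to be $\lambda_{r_1}$-constrained, with $r_1>0$, the worst-case delay is infinite, and zero is the only non-negative non-decreasing service curve.
\item If $A_1$ is also required to have minimal rate $\ur\in(0,r_1]$, the worst-case delay is at least $c/\ur$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $\beta(t)>0$ and $A_1=\gamma_{0,c}$. Then $0\ge A_1*\beta(t)\ge\min(\beta(t),c+\inf\beta)$. For 2, take $A_1(t)=\min(r_1t,c)$, so that $D_1=0$. If $\beta$ is non-negative and non-decreasing, then $0\ge A_1*\beta(t+1)\ge\min(\beta(t),A_1(1))$, so $\beta(t)=0$. For 3, take $A_1=\lambda_{\ur}$.
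\end{proof}

We will use three elementary facts.
\begin{itemize}
\item[(F1)] A cumulative process satisfies $\int_a^b(P(t+u)-P(t))\,dt\le u\,(P(b+u)-P(a))$ for $u\ge0$. Indeed, the integral equals $\int_b^{b+u}P-\int_a^{a+u}P$.
\item[(F2)] If a link of rate $R$ serves $v$ data during an interval, it is non-empty for a total time at most $v/R$ in that interval.
\item[(F3)] Let a flow of rate $r$ enter the network through a window that controls only this flow. If at least $r\ell-O(1)$ data leave the window during every interval of length $\ell$ on which it is full, then the queue at its throttle is bounded. To see this, start from the last time the throttle was empty.
\end{itemize}

\section{The reach of the conventional analysis}\label{sec:pos}

\subsection{What is known}

\paragraph{Analysis with negative values.}
Let a system offer the (min,plus) service curve $\beta_{R,T}$ to the aggregate of flows 1 and 2, with $r_1+r_2<R$, and let flow 1 have minimal rate $\ur>0$. By~\cite{HCS24}, in the form given in~\cite[Eq.~(1)]{Bou26}, the delay of flow 1 is at most
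\begin{equation}\label{eq:hcs}
\max\Big(T+\frac{b_1+b_2+r_2T}{R-r_2},\ T+\frac{b_2+r_2T}{\ur}\Big).
\end{equation}
The term in $1/\ur$ is absent from conventional bounds.

\paragraph{Analysis with sub-additive curves.}
A sub-additive server offers $(\beta-\alpha_2)_+$ to flow 1~\cite[Th.~4]{Bou26}. The pay-multiplexing-only-once (PMOO) formula~\cite{SZM08,BGLT08}, with its positive part, extends to tandems of servers of types a)--c)~\cite[Sec.~5.3]{Bou26}. Both results rest on the following property~\cite[Lemmas 2 and 5]{Bou26}: in a sub-additive server, for every $t$ there is $u\le t$ such that
\begin{equation}\label{eq:sub}
A(u)=D(u)\qquad\text{and}\qquad D(t)-D(u)\ge\beta(t-u).
\end{equation}

\paragraph{Related phenomena.}
In work-conserving networks without windows, bounded backlogs give bounded delays at loads below 1~\cite{AAF01}, and the two notions separate only at critical load~\cite{RT06}. Data that wait until later data push them are known in other models: the light-load penalty of passive optical networks~\cite{KMD02} and the last packet problem of back-pressure scheduling~\cite{JJS13}. There, service is driven by queue lengths or by reports of them, which the present model does not allow. Our constructions use flows that block one another in turn, an idea that goes back to the instability examples of~\cite{KS90,LK91}. Here it has to be combined with a mechanism that restores stability.

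\subsection{Up to the first throttle}

The next theorem shows that the positive parts in~\cite{Bou26} do not depend on how the curve was computed. The proof hides a large burst behind a given bit of data, and makes no use of the topology.

\begin{theorem}\label{th:first}
Consider a network of windows and servers of types a)--c), and let $\beta$ be a service curve for flow 1. Let $P$ be the process of flow 1 at the output of the first throttle that it crosses, or $P=D_1$ if there is none. Then $P\ge A_1*\beta_+$.
\end{theorem}
\begin{proof}
Fix a trajectory on $[0,t]$ and let $x=P(t)$. For $K>0$, define $\phi(v)=v$ if $v\le x$ and $\phi(v)=v+K$ otherwise. Replace every process $Q$ of flow 1 by $\phi\circ Q$, and keep the other flows unchanged. The new processes are left-continuous, and we check that they form a trajectory on $[0,t]$.

As $\phi$ is strictly increasing, the constraints of type a) are preserved, and each element is empty at the same times as before. As $\phi(v')-\phi(v)\ge v'-v$ for $v'\ge v$, the increments of the departure processes do not decrease. So the constraints of type b) are preserved, and so is~\eqref{eq:sub}, which implies the constraint of type c). The process $P$ and those downstream of it are at most $x$, so they are unchanged. The input of the first throttle changes only at times when it exceeds $x\ge P$. At these times the window is full, so its equation still holds.

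Hence $x\ge\inf_{0\le s\le t}\phi(A_1(s))+\beta(t-s)$. For $K$ large, the terms with $A_1(s)>x$ exceed $x+1$. So the infimum of $A_1(s)+\beta(t-s)$ over the times $s$ with $A_1(s)\le x$ is at most $x$. The same then holds for $\max(A_1(s),A_1(s)+\beta(t-s))=A_1(s)+\beta_+(t-s)$.
\end{proof}

\begin{corollary}\label{cor:one}
Consider a stable network of links, transmission delays and windows, in which the links have load less than 1. If flow 1 is controlled by at most one window and has a service curve $\lambda_\mu-c$ with $\mu>r_1$ and $c\ge 0$, then its delay is bounded.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:first}, the delay up to $P$ is at most $(c+b_1)/\mu$. After $P$, the flow crosses only transmission delays and links. By stability, a link of rate $R$ and load $\rho$ serves at most $\rho R\ell+O(1)$ data in time $\ell$. By (F2), its backlogged periods are bounded.
\end{proof}

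\subsection{Light load}

The \emph{blocking set} $\cB$ of flow 1 is the smallest set of resources such that:
\begin{itemize}
\item it contains the links that flow 1 crosses and the windows that control flow 1;
\item if it contains a window $Z$, it contains the links inside $Z$, and the windows that share a controlled flow with $Z$ and have their throttle inside $Z$.
\end{itemize}
The \emph{blocking load} $\Lambda$ is the sum of the loads of the resources in $\cB$.

\begin{theorem}\label{th:light}
In a stable tandem of links, transmission delays and windows, the delay of flow 1 is bounded if $\Lambda<1$. In particular, if there are $N$ resources, all of load less than $1/N$, then all delays are bounded.
\end{theorem}
\begin{proof}
By stability, every process of flow $i$ increases by at most $r_i\ell+O(1)$ in time $\ell$. Call a link \emph{congested} when it is non-empty. Call a window $Z$ congested when the transmission delays inside it hold at least $w_Z$ data of its flows. By (F2) for links, and by (F1) and Markov's inequality for windows, a resource of load $\rho$ is congested for a time at most $\rho\ell+O(1)$ in an interval of length $\ell$. So there is $\ell_0$ such that every interval of length $\ell_0$ contains a time when no resource of $\cB$ is congested.

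At such a time all throttles of $\cB$ are empty. Otherwise, take the most downstream non-empty one. Its window is full, and by definition of $\cB$, none of its content is in a link or a throttle. So this window is congested, a contradiction. Therefore each link and each throttle delays flow 1 by at most $\ell_0$.
\end{proof}

\section{Network 1: a (min,plus) server made of nested windows}\label{sec:nested}

\subsection{The network}

Fix integers $n\ge7$ and $W\ge2n+4$, and let $C=2n+2$. There are two servers, both with constant delay 1. Flows 1 and 2 cross server 2, and flows $f_1,\dots,f_n$ cross both servers. There are $N=3n+1$ windows, with $1\le k\le n$:
\begin{center}
\begin{tabular}{c|c|c|c}
window & servers & controlled flows & size\\\hline
$U_k$ & 1, 2 & $f_k$ & $C$\\
$G_k$ & 2 & $1,2,f_k$ & $W$\\
$V$ & 2 & $1,2$ & $1$\\
$S_k$ & 2 & $1,2,f_k$ & $C$
\end{tabular}
\end{center}
The throttles before server 2 are in the order $G_1,\dots,G_n,V,S_1,\dots,S_n$. The paths are nested, and so are the intervals of the windows.

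The idea is as follows. A batch of $f_k$ closes $S_k$ for one time unit. If the flows $f_k$ take turns, data stay for a long time in $V$, and a slow flow 2 keeps $V$ full forever. But data that wait for $V$ occupy the windows $G_k$. Once there are enough of them, the batches no longer fit, and $V$ runs at full speed.

\subsection{Guarantees for all trajectories}

Let $A$ and $D$ be the arrival and departure processes of the aggregate of flows 1 and 2. At time $t$, we define:
\begin{itemize}
\item $x_0=A-D$, and $x_k$, the content of $G_k$ that belongs to the aggregate;
\item $z_k=W-x_k$, for $0\le k\le n$;
\item $y_k\le C$, the content of $G_k$ that belongs to $f_k$;
\item $h_k$ and $g_k$, the amounts of $f_k$ in servers 1 and 2.
\end{itemize}
The amount of the aggregate in server 2 is $D(t+1)-D(t)$. It is at most 1 because of $V$.

\begin{lemma}\label{lem:rel}
For all $t$ and $1\le k\le n$:
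\begin{enumerate}
\item $z_k=\max(z_{k-1},y_k)$;
\item $z_k(t+1)\le z_k(t)+1$, and this also holds for $k=0$;
\item $y_k(t+1)\le C-g_k(t)$;
\item if the throttle of $S_k$ is non-empty, then $y_k>C-1$ and $g_k\ge C-1$. In all cases, $g_k\ge\min(y_k,C-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $x_k\le x_{k-1}$ and $x_k+y_k\le W$. The first inequality is an equality if the throttle of $G_k$ is empty, and the second one otherwise.

2. At most one unit of the aggregate leaves per time unit.

3. The data counted in $y_k(t+1)$ have crossed server 1, so they were already in $U_k$ at time $t$. So were the data counted in $g_k(t)$, which have left by time $t+1$.

4. At most one unit of the aggregate is in $S_k$ or at its throttle. If this throttle is non-empty, then $S_k$ is full, so $g_k+1\ge C$ and $y_k+1>C$. If it is empty, $g_k=y_k$.
\end{proof}

The next lemma is the key step: a large backlog forces service at full rate.

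\begin{lemma}\label{lem:fast}
If $z_0(t)\le C/2$, then $D(t+n+1)-D(t+n)=1$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $z_k(t+k)\le C/2+k$, using the four items of Lemma~\ref{lem:rel}. Let $s=t+k-1$ and assume $z_{k-1}(s)\le C/2+k-1$. If $z_k(s)\le C/2+k-1$, item 2 concludes. Otherwise $y_k(s)=z_k(s)>C/2$ by item 1. Then $g_k(s)\ge C/2$ by item 4, and $y_k(s+1)\le C/2$ by item 3. Items 1 and 2 give $z_k(s+1)\le C/2+k$.

At time $t+n$ we thus have $y_k\le z_n\le C/2+n=C-1$ for all $k$. So the throttles of all the $S_k$ are empty. Moreover $x_n\ge W-C+1\ge1$, so $V$ is full. Its whole content is in server 2.
\end{proof}

\begin{lemma}\label{lem:sc}
We have $D\ge A*(\lambda_1-W)$ and $D\ge A*\beta_{1,T}$, where $T=(n+1)W$.
\end{lemma}
\begin{proof}
Fix $t$, and let $j\in\N$ be the least integer such that $s=t-n-1-j$ satisfies $z_0(s)>C/2$. It exists because $z_0=W$ at negative times. By Lemma~\ref{lem:fast}, $D(t)=D(t-j)+j$. Since $C/2=n+1$,
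\[
D(t)\ge D(s)+j\ge A(s)-W+C/2+j=A(s)+(t-s)-W.
\]
If $s<0$, the inequality also holds with $s=0$. This is the first claim.

By Lemma~\ref{lem:rel}, $x_n\ge\min(x_0,W-C)\ge\min(x_0,1)$. So the output of the throttle of $V$ is $\min(A,D+1)$. If the throttle of $S_k$ is non-empty at time $s$, then $y_k(s+1)\le1$ by items 3 and 4, so it is empty at time $s+1$. Each of these $n$ throttles therefore delays data by at most 1, and
\[
D(t+n+1)\ge\min(A(t),D(t)+1).
\]
Iterating $W$ times gives $D(t+T)\ge\min(A(t),D(t)+W)$. By the first claim, this is at least $A*\lambda_1(t)$.
\end{proof}

\begin{lemma}\label{lem:stab1}
The network is stable whenever all loads are at most $1/4$.
\end{lemma}
\begin{proof}
The load of $V$ is $r_1+r_2\le1/4$, so the backlog of the aggregate is bounded by Lemma~\ref{lem:sc}. The load of $U_k$ is $2r_{f_k}/C$, so $r_{f_k}\le C/8$.

Consider an interval of length $\ell$ on which $U_k$ is full, and let $v$ be the departures of $f_k$ during it. By Lemma~\ref{lem:fast} and (F1), $z_0\le C/2$ holds for a time at most $(r_1+r_2)\ell+O(1)\le\ell/4+O(1)$. At all other times, $h_k+g_k\ge C/2$. Indeed, if the throttle of $G_k$ is non-empty, then $y_k=z_k\ge z_0>C/2$, so $g_k\ge C/2$. If it is empty, then $h_k+y_k=C$, so $h_k+g_k\ge C-1$.

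By (F1), the integral of $h_k+g_k$ over the interval is at most $2v+O(1)$. Hence $v\ge\frac{3C}{16}\ell-O(1)$, and (F3) concludes.
\end{proof}

\subsection{A trajectory that starves flow 1}

We now fix the arrival curves
\begin{equation}\label{eq:ac1}
\alpha_2=\gamma_{1/(n+1),\,2},\qquad\alpha_{f_k}=\gamma_{C/(n+1),\,C},\qquad 0<r_1\le\frac1{n+1}.
\end{equation}

\begin{lemma}\label{lem:starve1}
Under~\eqref{eq:ac1}, flow 1 can be retained up to $W-C-1$.
\end{lemma}
\begin{proof}
All throttles give priority to the flows $f_k$, then to flow 2, then to flow 1. For $j\in\N$, let $a_j=j(n+1)$. Flow $f_k$ sends $C$ data at the times $a_j+k-1$. Flow 2 sends one unit at time 0 and one unit at each time $a_j+1$. This complies with~\eqref{eq:ac1}. As long as $A_1\le W-C-1$, the following evolution satisfies all the constraints.

The batch of $f_k$ never waits. It fills $S_k$ during $(a_j+k,a_j+k+1]$. The first unit of flow 2 is in server 2 during $(0,1]$. The unit sent at $a_j+1$ enters $V$ at once, and waits at the throttle of $S_k$ during $(a_j+k,a_j+k+1]$, for $k=1,\dots,n$ in turn. It then crosses server 2 and leaves at time $a_{j+1}+1$, when the next unit takes its place. Thus flow 2 fills $V$ at all positive times, and flow 1 stays at the throttle of $V$. Each $G_k$ holds at most $A_1+1+C\le W$, so no data wait at its throttle.
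\end{proof}

Putting the lemmas together gives the first main result.

\begin{theorem}\label{th:nested}
Network 1 has $N=3n+1$ nested windows. It is stable whenever all loads are at most $1/4$, and it offers the (min,plus) service curve $\beta_{1,(n+1)W}$ to the aggregate of flows 1 and 2. Under~\eqref{eq:ac1}, all loads are at most $6/(N+2)\le1/4$, and:
\begin{enumerate}
\item flow 1 has the service curve $t\mapsto\frac{n}{n+1}t-(W+2)$;
\item every service curve for flow 1 that takes a positive value has infimum at most $-(W-2n-3)$;
\item the worst-case delay of flow 1 is infinite, and its only non-negative non-decreasing service curve is zero;
\item if flow 1 has minimal rate $\ur\in(0,r_1]$, its worst-case delay is at least $(W-2n-3)/\ur$, while the bound~\eqref{eq:hcs} equals $(n+1)W+(W+2)/\ur$ for small $\ur$.
\end{enumerate}
\end{theorem}
\begin{proof}
The general claims are Lemmas~\ref{lem:sc} and~\ref{lem:stab1}. Under~\eqref{eq:ac1}, $U_k$ and $V$ have load at most $2/(n+1)=6/(N+2)$, and $S_k$ and $G_k$ have load at most $(C+2)/(C(n+1))$, which is smaller. Item 1 follows from $D\ge A*(\lambda_1-W)$ and $D_2(t)\le A_2(s)+\alpha_2(t-s)$. The other items follow from Lemmas~\ref{lem:starve1} and~\ref{lem:ret}, and from $b_2+r_2T=W+2$.
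\end{proof}

\begin{example}
Take $n=7$ and $W=1000$. The backlog of flows 1 and 2 never exceeds $1002+b_1$, yet 983 units of flow 1 can wait forever. With a small minimal rate $\ur$, the worst-case delay of flow 1 lies between $983/\ur$ and $8000+1002/\ur$.
\end{example}

\paragraph{Realizing a given (min,plus) server.}
Given $R>r>0$ and $T>0$, choose $n\ge 7$ with $n+1\ge R/r$. Take $T/((n+1)W)$ as time unit and $rT/W$ as data unit. The network then offers $\beta_{R,T}$ to the aggregate, and cross traffic of rate $r$ and burst $2rT/W$ retains flow 1 up to $(1-\frac{2n+3}{W})rT$. As $W$ grows, this approaches the depth $rT$ of the curve $\beta_{R,T}-\lambda_r$. The starvation in the abstract server of~\cite[Example 5]{Bou26} thus occurs in a stable network of conventional elements.

\paragraph{Comparison with the sub-additive analysis.}
There is no conflict with~\cite[Th.~4]{Bou26}. Data can spend time $n+1$ in $V$, so the throttle service curve of $V$ is $\lceil t/(n+1)\rceil$, and its residual service curve is zero. That analysis treats the flows $f_k$ as if they could always slow $V$ down. They lose this ability when the backlog is large, and the negative part of the service curve measures how large it must be.

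\section{Network 2: a flow controlled by two windows}\label{sec:two}

In Network 1, flow 1 crosses $2n+1$ throttles. We now reduce this number to two. The windows $S_k$ become links, and a single flow $f_0$ is needed to form the batches of all the others. It is then enough to keep $f_0$ under control.

\subsection{The network}

Fix an integer $p\ge136$ and $W\ge2$. Let $n=p-2$, $R_k=p^{-k}$ for $0\le k\le n$, and
\[
\kappa=\frac4{R_n},\qquad M=\frac1p,\qquad m=\frac M\kappa,\qquad L=4\kappa,\qquad w=\frac{m}{12(L/M+2)},\qquad\mu=\frac w{2M}.
\]
Note that $m\le M\le1/2$, $w\le m/24$, $w/M\le R_n/12$ and $L\ge121$.

The servers are, in order: a constant delay $\Delta_1$ of 16, a constant delay $\Delta_2$ of $m$, links $0,\dots,n$ of rates $R_0,\dots,R_n$, and a constant delay $\Delta_3$ of $M$. Flows 1 and 2 go from $\Delta_2$ to $\Delta_3$. Flow $f_0$ goes from $\Delta_1$ to link 0. For $1\le k\le n$, flow $f_k$ goes from $\Delta_2$ to link $k$. The windows are:
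\begin{center}
\begin{tabular}{c|c|c|c}
window & servers & controlled flows & size\\\hline
$U_0$ & $\Delta_1$ to link 0 & $f_0$ & $2$\\
$U_k$, $1\le k\le n$ & $\Delta_2$ & $f_k$ & $mR_k/2$\\
$G$ & $\Delta_2$ to link 0 & $1,2,f_0$ & $W$\\
$V$ & link 0 to $\Delta_3$ & $1,2$ & $w$
\end{tabular}
\end{center}
There are $N=2p$ resources. Only $G$ and $V$ are shared, and they are interleaved.

\subsection{Guarantees for all trajectories}

For the aggregate of flows 1 and 2, let $A$ be the arrival process, $E$ the output of the throttle of $V$, $X$ the output of link 0, and $D$ the departure process. Let $P_k$ be the process of $f_k$ at the input of link 0. Let $y$ be the content of $G$ that belongs to $f_0$, and let $W-z$ be the rest of its content. So $y\le z$, with equality exactly when $G$ is full.

The windows impose
\[
E(t+M)\le E(t)+w,\qquad P_0(t+16)\le P_0(t)+2,\qquad P_k(t+m)\le P_k(t)+mR_k/2\quad(k\ge1).
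\]
So $E$, $P_0$ and $P_k$ are constrained by $\gamma_{w/M,w}$, $\gamma_{1/8,2}$ and $\gamma_{R_k/2,\,mR_k/2}$ respectively. Since $E-w\le D\le X\le E$, the choice of $w$ gives:
\begin{equation}\label{eq:drift}
\text{each of $E$, $X$, $D$ and $z$ increases by at most $m/12$ in time at most $L$.}
\end{equation}
For $z$, this holds because $z$ increases only through $X$.

Our first lemma is a PMOO computation, as in~\cite[Sec.~5.3]{Bou26}.

\begin{lemma}\label{lem:pmoo}
For every $t\ge0$, each link is empty at some time in $[t-3\kappa,t]$. If $y\le m/2$ on this interval, then $D(t+M)\ge E(t-M)$.
\end{lemma}
\begin{proof}
Set $t_{n+1}=t$. For $k=n,\dots,0$, let $t_k$ be the last time in $[0,t_{k+1}]$ when link $k$ is empty, and let $u_k=t_{k+1}-t_k$. The output of link $k$ at time $t_{k+1}$ exceeds its input at time $t_k$ by at least $R_ku_k$. Summing over $k$, the intermediate terms cancel, and by causality
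\[
\sum_{k=0}^nR_ku_k\le\sum_{k=0}^n\big(P_k(t_{k+1})-P_k(t_0)\big)+E(t)-E(t_0).
\]
Suppose that $P_0(t_1)-P_0(t_0)\le\sigma+u_0/2$. The right-hand side is then at most
\[
\sigma+\frac m6+w+\sum_{k=0}^nu_k\Big(\sum_{j\ge k}\frac{R_j}2+\frac wM\Big)\le\sigma+\frac m2+\sum_{k=0}^nu_k\Big(\frac23R_k+\frac{R_n}{12}\Big).
\]
Hence $\frac{R_n}{4}\sum_ku_k\le\sigma+m/2$, that is, $t-t_0\le\kappa(\sigma+m/2)$. We can always take $\sigma=2$, which gives $t_0\ge t-3\kappa$ and the first claim.

The amount of $f_0$ in $\Delta_2$ at time $s$ is $P_0(s+m)-P_0(s)\le y(s)$. So if $y\le m/2$ on $[t-3\kappa,t]$, we can take $\sigma=m/2$, and $t_0\ge t-\kappa m=t-M$. Since link $k$ is empty at $t_k$ for each $k$, the data counted in $E(t_0)$ have left link $n$ by time $t$, and $\Delta_3$ by time $t+M$.
\end{proof}

\begin{lemma}\label{lem:quiet}
In an interval of length $\ell$, link 0 is non-empty for a time at most $3\ell/8+3$. Every interval of length $L$ contains a time when $y\le m/4$.
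\end{lemma}
\begin{proof}
The input of link 0 is $\gamma_{3/8,3}$-constrained, as $\frac18+\frac16+\frac1{12}=\frac38$. The link has rate 1, so its output obeys the same constraint, and (F2) gives the first claim.

By (F1), the amount of $f_0$ in $\Delta_2$ has an integral at most $m(\ell/8+3)$ over the interval. So it exceeds $m/4$ for a time at most $\ell/2+12$. For $\ell=L\ge121$, the two durations sum to less than $\ell$. At any remaining time, $y\le m/4$.
\end{proof}

The next lemma plays the role of Lemma~\ref{lem:fast}. We write $|\cdot|$ for the Lebesgue measure.

\begin{lemma}\label{lem:fast2}
For all $a\le b$, $\ D(b)-D(a)\ge\mu\,\big|\{s\in[a,b]:z(s)\le m/3\}\big|-m/12$.
\end{lemma}
\begin{proof}
Let $z(s)\le m/3$ and $t=s+3\kappa$. By~\eqref{eq:drift}, $y\le z\le m/2$ on $[s,t]$, so $D(t+M)\ge E(t-M)$ by Lemma~\ref{lem:pmoo}.

By time $t-M\ge s+m$, the throttle of $V$ has received all the data of the aggregate admitted in $G$ up to time $s$. This is at least $X(s)+W-m/3$. It has released $E(t-M)\le X(t-M)+w\le X(s)+m/12+w$, which is less. So $V$ is full at time $t-M$, and $E(t-M)=D(t-M)+w$. We have shown that
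\[
z(s)\le m/3\quad\Longrightarrow\quad D(s+3\kappa+M)-D(s+3\kappa-M)\ge w.
\]
By (F1) and~\eqref{eq:drift}, the integral of this increment over $s\in[a,b]$ is at most $2M(D(b)-D(a)+m/12)$.
\end{proof}

\begin{lemma}\label{lem:stab2}
We have $D\ge A*(\lambda_\mu-W-1)$. The network is stable whenever all loads are at most $1/8$.
\end{lemma}
\begin{proof}
Fix $t$, and let $a$ be the last time in $[0,t]$ when the throttle of $G$ is empty. Then $D(a)\ge A(a)-W-w$, and $y=z$ on $(a,t]$. For $s\in(a+L,t]$, Lemma~\ref{lem:quiet} gives a time in $[s-L,s]$ when $z\le m/4$, so $z(s)\le m/3$ by~\eqref{eq:drift}. Lemma~\ref{lem:fast2} yields $D(t)-D(a)\ge\mu(t-a-L)-m/12$. As $w+\mu L+m/12\le1$, the first claim follows.

Now assume that all loads are at most $1/8$. The load of $V$ gives $r_1+r_2\le\mu/4$, so the backlog of the aggregate is bounded. For $k\ge1$, the load of $U_k$ gives $r_{f_k}\le R_k/16$. A full $U_k$ releases data at rate $R_k/2$ on average, so its throttle has a bounded queue by (F3). The rest of the path of $f_k$ has a bounded delay by Lemma~\ref{lem:pmoo}.

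It remains to treat $f_0$, whose rate is at most $1/64$ because of the load of $U_0$. Consider an interval of length $\ell$ on which $U_0$ is full, and let $v$ be the departures of $f_0$ during it. At each time, one of the following holds:
\begin{enumerate}
\item link 0 is non-empty;
\item $z\le m/3$;
\item $\Delta_2$ holds at least $m/3$ data of $f_0$;
\item $\Delta_1$ holds at least $5/3$ data of $f_0$.
\end{enumerate}
Indeed, if the first three fail, then $y<m/3<z$. So $G$ is not full, its throttle is empty, and the remaining $2-y$ data of $U_0$ are in $\Delta_1$. Up to $O(1)$, the four cases last at most $3\ell/8$ (Lemma~\ref{lem:quiet}), $\ell/4$ (Lemma~\ref{lem:fast2}), $3v$ and $10v$ (both by (F1)). So $13v\ge3\ell/8-O(1)$. Since $3/104>1/64$, (F3) concludes.
\end{proof}

\subsection{A trajectory that starves flow 1}

We fix the arrival curves
\begin{equation}\label{eq:ac2}
\alpha_2=\gamma_{w,1},\qquad\alpha_{f_0}=\gamma_{2/p,\,2},\qquad\alpha_{f_k}=\gamma_{R_k/p,\,R_k}\quad(k\ge1),\qquad 0<r_1\le w.
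\end{equation}

\begin{lemma}\label{lem:starve2}
Under~\eqref{eq:ac2}, flow 1 can be retained up to $W-1$.
\end{lemma}
\begin{proof}
Links serve at exactly their rate. All elements use the preemptive priority order $f_0,f_1,\dots,f_n,2,1$. We describe the trajectory assuming that no data wait at the throttle of $G$, and check this at the end.

\emph{The flows $f_k$.} Let $a=17+jp$, with $j\in\N$. The sources are timed so that, during $[a,a+2]$, flow $f_0$ reaches link 0 at rate 1, and each $f_k$ with $k\ge1$ reaches it at rate $R_k/2$. They send nothing else. This complies with~\eqref{eq:ac2}, and no data wait at the throttles of $U_0,\dots,U_n$.

During $[a,a+2]$, link 0 serves only $f_0$. We claim that for $1\le k\le n$, at time $a+k+1$, link $k-1$ holds the $R_i$ data of each $f_i$ with $i\ge k$, and the flows $f_i$ with $i<k$ have left. This is true for $k=1$. If it is true for $k$, then link $k-1$ sends these data within one time unit, because $\sum_{i\ge k}R_i\le R_{k-1}$. It starts with $f_k$, at rate $R_{k-1}>R_k$. So link $k$ serves only $f_k$ during $[a+k+1,a+k+2]$, and finishes it at the end of that interval. This gives the claim for $k+1$.

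The last of these intervals ends at $a+p$. Hence, for every integer $i\ge17$, some link serves no data of flows 1 and 2 during $[i,i+1]$.

\emph{Flow 2.} Let $E$ be the output of the throttle of $V$ when it has an unlimited supply of flow 2 from time $m$ on. Thus $E(t)=D(t)+w$ for $t>m$, which defines $E$ by steps of length $M$. Set $A_2(t)=E(t+m)$. Flow 2 then reaches this throttle exactly when it is admitted. It fills $V$ at all times after $m$, and flow 1 never enters $V$.

Let $i\ge17$, and let $Y$ be the output of flow 2 from a link that does not serve it during $[i,i+1]$. Then
\[
E(i+1)\le Y(i+1)+w=Y(i)+w\le E(i)+w.
\]
Also $E(17)\le m/12$ by~\eqref{eq:drift}. So $A_2$ is $\gamma_{w,1}$-constrained, as $m/12+2w\le1$.

\emph{The window $G$.} It holds at most $m$ data of $f_0$, and $E(t+m)-X(t)\le2w$ data of flow 2. Its content is therefore at most $A_1+1$, and no data wait at its throttle while $A_1\le W-1$.
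\end{proof}

\begin{theorem}\label{th:two}
Network 2 has $N=2p$ resources, and flow 1 is controlled by two windows. The network is stable whenever all loads are at most $1/8$. Under~\eqref{eq:ac2}:
\begin{enumerate}
\item all loads are at most $34/N\le1/8$, and the blocking load of flow 1 is at most $1+12/N$;
\item flow 1 has the service curve $\lambda_{\mu-w}-(W+2)$, where $\mu-w>r_1$;
\item every service curve for flow 1 that takes a positive value has infimum at most $-(W-1)$;
\item the worst-case delay of flow 1 is infinite, and its only non-negative non-decreasing service curve is zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Stability and item 2 follow from Lemma~\ref{lem:stab2}, since $\mu=pw/2$. Items 3 and 4 follow from Lemmas~\ref{lem:starve2} and~\ref{lem:ret}.

For item 1, flows 1 and 2 contribute at most $2w/R_n\le1/p^2$ to the load of any link. So each link $k\ge1$ has load at most $\frac1{p-1}+\frac1{p^2}$, and these $p-2$ loads sum to at most 1. Link 0, $V$ and $G$ have loads at most $3/p$, $2/p$ and $1/p$. The blocking set of flow 1 consists of the links, $V$ and $G$, so $\Lambda\le1+6/p$. Finally, $U_0$ has load at most $17/p$, and the other $U_k$ have load $2/p$.
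\end{proof}

Thus Corollary~\ref{cor:one} fails with two windows, and the threshold 1 in Theorem~\ref{th:light} cannot be replaced by any larger constant.

\section{Conclusion}

Under blind multiplexing, the conventional analysis cannot cover all stable window-controlled tandems, even those that satisfy (H) and have nested windows. There are flows whose only useful service curves take negative values, and whose delay is finite only under a minimal arrival curve, as in~\cite{HCS24}. In a stable tandem of links, transmission delays and windows with link loads below 1, a flow that has a service curve $\lambda_\mu-c$ with $\mu>r_1$ can have unbounded delay only if two or more windows control it and its blocking load is at least 1. Both conditions are sharp. With $N$ resources, the largest load below which stability always implies bounded delays lies between $1/N$ and $6/(N+2)$, for $N=3n+1\ge22$.

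Our networks are designed as counter-examples, and we do not claim that they occur in practice. The second one has link rates that span an exponential range. Both use positive lower bounds on transmission delays, and we do not know whether these can be avoided. In both, the sets of flows controlled by the windows overlap without being nested. Whether nesting these sets as well restores a conventional analysis, in the spirit of the last remarks of~\cite[Sec.~7.4]{Bou26}, remains open.

\end{document}
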